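# Three-Term Stein Equations of Order $n$ Are as Hard as Sparse Linear Systems of Size $n^{2-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every nonsingular linear system with $m$ nonzero coefficients, over any field, is embedded in a matrix equation $X-A_1XB_1^T-A_2XB_2^T=ef^T$ of order $n=m^{1/2+o(1)}$. An $O(n^3)$ solver for this equation would therefore solve arbitrary sparse systems in $m^{3/2+o(1)}$ operations, and any exponent below four would give a subquadratic sparse solver. For polynomially conditioned real systems and inverse polynomial accuracy, this remains true if Smith's iteration is required to converge. It also holds for the equation $AY+YA+MYM=cc^T$ with $A$ and $M$ positive definite. Under the directed cycle hypothesis of fine-grained complexity, computing a squared Smith iterate of a three-term equation takes time $n^{4-o(1)}$. The reductions are unconditional, and the resulting lower bounds are conditional.

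**Key words.** Stein equation; multi-term matrix equation; squared Smith iteration; sparse linear system; Hadamard product.

## 1 Introduction

The three-term Stein equation

$$X-A_1XB_1^T-A_2XB_2^T=ef^T, \tag{1}$$

with $n\times n$ coefficients and vectors $e,f$, is the simplest linear matrix equation with more than two terms. Multi-term equations arise in bilinear and stochastic control and in the discretization of partial differential equations, see, e.g. [9, 20]. Put $\mathcal T(X)=A_1XB_1^T+A_2XB_2^T$. Then (1) is uniquely solvable if and only if $I-\mathcal T$ is nonsingular. For real data with spectral radius $\rho(\mathcal T)<1$, the solution is the limit of

$$X_k=\sum_{j=0}^{2^k-1}\mathcal T^j(ef^T). \tag{2}$$

When $A_2=0$, the $n^2$ unknowns can be found in $O(n^3)$ operations by methods of Bartels–Stewart type [3, 11]. The squared Smith method [22] then obtains $X_k$ with $O(k)$ matrix products, and Benner, El Khoury and Sadkane [7] adapted it to large coefficients.

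Both approaches break down when a third term is present. The coefficients cannot in general be triangularized together, and squaring $\mathcal T$ squares its number of terms. With classical matrix multiplication, elimination on the Kronecker form costs $O(n^6)$, and a Krylov method run to termination costs $O(n^5)$. The difficulty was already noted by Lancaster [15]. Current methods exploit additional structure or converge at rates that depend on the data [6, 8, 9, 16].

Our aim is to explain this situation. We show that (1) contains arbitrary sparse linear systems with almost $n^2$ unknowns. The results are as follows.

- Over any field, a square system with $m$ nonzero coefficients and at most $m$ unknowns embeds in an equation (1) of order $\sqrt m\,2^{O(\sqrt{\log m})}$ (Theorem 1). Over the reals, the conditioning deteriorates at most polynomially.
- A uniquely solvable real equation (1) reduces, to any prescribed accuracy, to
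$$AY+YA+MYM=cc^T \tag{3}$$
of order $8n+2$, with $A$ and $M$ symmetric positive definite (Theorem 2). Positive definite equations are the setting of matrix conjugate gradient methods [21].
- Computing (2) in time $O(n^\theta)$, with $\theta\ge2$ and $k=O(\log n)$, would detect directed cycles of any fixed length in graphs with $m$ edges in randomized time $m^{\theta/2+o(1)}$ (Corollary 3).

For a sparse system with $N$ unknowns and $m=O(N)$ nonzeros, Krylov methods and Wiedemann's algorithm [26] need about $m^2$ arithmetic operations; see [17] for bit complexity. To our knowledge, no $O(m^{2-\delta})$ method is known, even for polynomially conditioned real systems. Unless one exists, neither (1) nor (3) can be solved in general with an exponent below four.

The closest earlier result in spirit is that of Kyng and Zhang [14], who showed that several extensions of graph Laplacians are as hard as general linear systems. The classification of pairs of matrices is also known to be wild [12], but this gives no bound on the cost of solving a linear equation. We know of no earlier reduction that places nearly $n^2$ arbitrary sparse equations in a matrix equation of order $n$ with a bounded number of terms. Simply using the sparse matrix as a coefficient accommodates only $n$ of them.

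The main tool is the fact that one $n\times n$ matrix product contains $n^{2-o(1)}$ independent scalar products. This goes back to Behrend [4], Ruzsa and Szemerédi [19] and Strassen [23], and our geometric version resembles [1]. We also use permutation networks [5, 25], which were applied to sparse matrices in [10], and the classical encoding of sums over paths by linear systems [24]. The new point is that all the selection and movement of entries can itself be done by few maps $X\mapsto PXQ^T$, and then by a single equation (1).

Section 2 represents Hadamard products and sparse matrices by such maps. Section 3 constructs equation (1), and Section 4 passes to (3). The consequences for algorithms are drawn in Section 5, and Section 6 discusses the scope of the results.

## 2 Networks of matrix products

We work over a field $\mathbb F$. All statements about norms refer to $\mathbb F=\mathbb R$. The symbol $\|\ \|$ denotes the Euclidean or spectral norm. For maps between matrix spaces, it denotes the norm induced by the Frobenius norm $\|\ \|_F$. Constants in $O(\cdot)$ are absolute in Sections 2–4.

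A *network* is a finite acyclic directed graph, possibly with parallel edges, in which every vertex lies on a path from a given source to a given sink. Each vertex carries a space of matrices, and each edge carries a linear map between the spaces at its ends.

The *transfer map* $\mathcal K_{vu}$ is the sum, over all paths from $u$ to $v$, of the compositions of the edge maps, with $\mathcal K_{uu}=I$. The network *computes* the transfer map from its source to its sink. We use three measures:

- the *size* is the number of edges;
- the *order* is the largest number of rows or columns at a vertex;
- the *gain* is the largest norm of an edge map or a transfer map.

A *product network* is a network whose edge maps all have the form $X\mapsto PXQ^T$. We call $P$ and $Q$ the left and right coefficients of the edge.

Suppose that every edge of a network of gain $g$ is replaced by a network of gain at most $g'$ computing the same map. The result computes the same map as before, and

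$$\text{its gain is at most } g\,(g')^2. \tag{4}$$

Indeed, a path that leaves an inserted network does so through its sink, and a path that enters one does so through its source. Each new transfer map is therefore internal to one inserted network, or is an old transfer map with at most one internal transfer map on each side.

Fix an integer $d\ge1$ and set

$$h=2^d,\qquad \nu=h^d=2^{d^2},\qquad \mathcal I=\{0,\dots,h-1\}^d,\qquad \mathcal J=\{-h,\dots,2h-1\}^d .$$

Rows and columns of $\nu\times\nu$ matrices are indexed by $\mathcal I$. The coordinates of an index are called digits. We write $|i|$ for the Euclidean length of $i\in\mathbb Z^d$, and $E_{jc}$ for the matrix unit with a one in position $(j,c)$.

### 2.1 Hadamard products

Writing the entrywise product $X\mapsto W\circ X$ as a sum of maps $PXQ^T$ takes $\operatorname{rank}(W)$ terms, which may be $\nu$. A network needs only $\nu^{o(1)}$ edges.

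**Proposition 1.** *For every $W\in\mathbb F^{\nu\times\nu}$, the map $X\mapsto W\circ X$ is computed by a product network of size $2^{O(d)}$ and order at most $3^d\nu$. The entries of its right coefficients are $0$ or $1$. Those of its left coefficients are $0$, $1$ or entries of $W$. The network can be written down in time $\nu^22^{O(d)}$, and its gain is at most $\nu^{O(1)}(1+\max|W_{jc}|)$.*

*Proof.* The network consists of parallel branches, one for each value $R$ taken by $|c-j|^2$ with $j,c\in\mathcal I$. There are at most $dh^2$ such values. Each branch has three stages.

The first stage keeps the entries $(j,c)$ with $|c-j|^2=R$ and sets the others to zero. Its vertices are the pairs $(t,r)$ with $0\le t\le d$ and $0\le r\le R$. Let $P_{t,\alpha}$ be the diagonal zero-one matrix that selects the indices whose $t$th digit is $\alpha$. For $\alpha,\beta\in\{0,\dots,h-1\}$, include the edge

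$$(t-1,r)\longrightarrow\big(t,\ r+(\beta-\alpha)^2\big),\qquad X\mapsto P_{t,\alpha}XP_{t,\beta},$$

whenever both vertices exist. The stage starts at $(0,0)$ and ends at $(d,R)$, and vertices on no path between these two are deleted. The matrix $E_{jc}$ survives only along the path prescribed by the digits of $j$ and $c$. This path reaches $(d,R)$ exactly when $|c-j|^2=R$.

The second stage is the single edge $X\mapsto W_RX$. The rows of $W_R$ are indexed by $\mathcal J$ and its columns by $\mathcal I$, with

$$(W_R)_{ij}=\begin{cases}W_{j,\,2j-i}&\text{if } |j-i|^2=R \text{ and } 2j-i\in\mathcal I,\\ 0&\text{otherwise.}\end{cases}$$

The third stage has the same graph and the same right coefficients as the first. The left coefficient of the edge labeled $(\alpha,\beta)$ now selects the rows whose $t$th digit is $2\alpha-\beta$, and changes that digit to $\alpha$. For $i\in\mathcal J$ and $c\in\mathcal I$, this stage acts by

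$$E_{ic}\mapsto\begin{cases}E_{(i+c)/2,\,c}&\text{if } (i+c)/2\in\mathcal I \text{ and } |c-i|^2=4R,\\ 0&\text{otherwise.}\end{cases}$$

Now apply the network to $E_{jc}$. Only the branch with $R=|c-j|^2$ passes it to the second stage, whose output is $\sum_i(W_R)_{ij}E_{ic}$. For every nonzero term, the parallelogram law gives

$$|c-i|^2+|i+c-2j|^2=2|c-j|^2+2|j-i|^2=4R .$$

The third stage therefore removes all terms except the one with $i=2j-c$. This index belongs to $\mathcal J$, its coefficient is $W_{jc}$, and $E_{ic}$ is sent to $E_{jc}$. The output is $W_{jc}E_{jc}$, as required.

Each branch has $O(d^2h^4)$ edges, so the size is $O(d^3h^6)=2^{O(d)}$. The order, the entries and the construction time can be read from the definitions.

Within the first or third stage of a branch, edge maps and transfer maps send each matrix unit to a matrix unit or to zero. Their norms are thus at most $3^d\nu\le\nu^3$. Also $\|W_R\|\le3^d\nu\max|W_{jc}|$. Every other transfer map is a product of at most three such maps, or is the Hadamard map itself. This bounds the gain. □

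### 2.2 Sparse matrices

We now identify $\nu\times\nu$ matrices with vectors of length $\nu^2=2^\ell$, where $\ell=2d^2$. A position is described by $\ell$ bits, half for the row and half for the column. Flipping one bit permutes either the rows or the columns, so it has the form $X\mapsto PXQ^T$.

We use the following theorem on permutation networks [5, 25]. Every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ layers, each of which exchanges some of the pairs of positions that differ in one fixed bit. The layers can be found in time $2^\ell\ell^{O(1)}$.

**Proposition 2.** *Let $S\in\mathbb F^{\nu^2\times\nu^2}$ have at most $\nu^2$ nonzero entries. Then $S$ is computed by a product network of size $2^{O(d)}$ and order at most $3^d\nu$. The entries of its right coefficients are $0$ or $1$. Those of its left coefficients are $0$, $1$ or entries of $S$. The network can be written down in time $\nu^22^{O(d)}$, and its gain is at most $\big(\nu(1+\|S\|)\big)^{O(1)}$.*

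*Proof.* Call a zero-one matrix with at most one nonzero in each row and column a partial permutation. It is the product of a permutation and a Hadamard map with a zero-one matrix. Each layer of the permutation has the form

$$X\mapsto W\circ X+\operatorname{flip}(W'\circ X),$$

where $W'$ marks the positions that are exchanged and $W$ marks the others. A partial permutation is therefore computed by a network of $O(\ell)$ flips and zero-one Hadamard maps. All its edge maps and transfer maps are partial permutations, so its gain is one.

Next, let $Q$ be a zero-one matrix of order $2^\ell$ with at most one nonzero in each row. We claim that $Q$ is a product of $\ell+1$ factors, each a sum of at most two partial permutations. List the rows containing a one in column $j$ as $r_{j,1},r_{j,2},\dots$. These lists are disjoint. The first factor moves entry $j$ of a vector to position $r_{j,1}$, if that position exists. For $t=0,\dots,\ell-1$, the next factor keeps the positions $r_{j,a}$ with $a\le2^t$, and also copies each of them to $r_{j,a+2^t}$, if that position exists. This proves the claim.

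Number the nonzero entries of $S$, the $a$th being in position $(i_a,j_a)$. Then

$$S=Q_1^T\Lambda Q_2 ,$$

where row $a$ of $Q_1$ has a one in column $i_a$, row $a$ of $Q_2$ has a one in column $j_a$, and $\Lambda$ is diagonal with $\Lambda_{aa}=S_{i_aj_a}$. All other entries of these three matrices are zero.

Thus $S$ is computed by a chain of $2\ell+3$ links. One link is the Hadamard map $\Lambda$, and each of the others consists of at most two parallel partial permutations. The gain of this chain is at most $4^{\ell+1}(1+\|S\|)$.

Replace the partial permutations by their networks, and then replace every Hadamard map by the network of Proposition 1. The size becomes $O(\ell^2)2^{O(d)}=2^{O(d)}$. Two applications of (4) give the bound on the gain. □

## 3 Reduction to three terms

We close the network for $S$ into a loop and encode the loop in (1). The term $A_1XB_1^T$ advances a counter. The term $A_2XB_2^T$ applies the edge selected by the counter and resets it.

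**Theorem 1.** *Let $S\in\mathbb F^{N\times N}$ have at most $m$ nonzero entries, where $m\ge\max(N,2)$, and let $b\in\mathbb F^N$. In time $m\,2^{O(\sqrt{\log m})}$ one can construct an equation (1) of order*

$$n\le\sqrt m\;2^{O(\sqrt{\log m})},$$

*a power of two $p\le2^{O(\sqrt{\log m})}$, and a map $\pi$ that reads $N$ specified entries of a matrix, with the following properties.*

*(a) The entries of $A_1,B_1,B_2,e,f$ are $0$ or $1$. The entries of $A_2$ are $0$, $1$ or entries of $S$ and $b$.*

*(b) As polynomials and formal power series in $z$,*

$$\det(I-z\mathcal T)=\det(I-z^pS),\qquad \sum_{j\ge0}z^j\,\pi\big(\mathcal T^j(ef^T)\big)=z^p(I-z^pS)^{-1}b .$$

*(c) The map $\pi$ is a bijection from the solutions of (1) onto the solutions of $x-Sx=b$.*

*(d) If $\mathbb F=\mathbb R$, then $\rho(\mathcal T)=\rho(S)^{1/p}$. If moreover $I-S$ is nonsingular, then*

$$\|(I-\mathcal T)^{-1}\|\le\big(m(1+\|S\|+\|b\|)\big)^{O(1)}\big(1+\|(I-S)^{-1}\|\big).$$

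*Proof.* Take the least $d$ with $\nu^2\ge m$. Then $d=O(\sqrt{\log m})$ and $\nu\le4^d\sqrt m$. We pad $S$ and $b$ with zeros whenever necessary. This leaves $\det(I-z^pS)$ unchanged, and the additional unknowns in $x-Sx=b$ vanish.

*The graph.* Take the network for $S$ from Proposition 2 and the network for $X\mapsto b\circ X$ from Proposition 1. The latter sends the all-ones matrix to $b$.

Let $L=2^{O(d)}$ be a power of two at least as large as both sizes. Give each sink the level $L$, and give every other vertex the length of a longest path from its source. Subdivide the edges, using identity maps, so that each edge raises the level by one. All paths from source to sink now have length $L$.

Identify the sink of the network for $b$ with both the source and the sink of the network for $S$. Call this vertex $o$. Every cycle passes through $o$. Pad all coefficients with zeros to order $n_1=3^d\nu$.

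Number the edges $1,\dots,s$, and let $q$ be the least power of two exceeding $2s$. Subdivide edge $i$ once more. Its first half keeps the map and the number $i$. Its second half carries the identity and receives the number $q-i$. All numbers are distinct. If $w$ is the final number of vertices, then $q,w\le2^{O(d)}$.

*The equation.* Let $E_{vu}$ now denote matrix units of order $w$. If edge $i$ goes from $u$ to $v$ and carries $Y\mapsto PYQ^T$, put

$$F_i=E_{vu}\otimes P,\qquad G_i=E_{11}\otimes Q .$$

Put $F_i=G_i=0$ for unused numbers $i\le q$. Define matrices of order $n=qwn_1$, with $q\times q$ blocks, by

$$A_1=B_1=\begin{pmatrix}0&&&\\ I&0&&\\ &\ddots&\ddots&\\ &&I&0\end{pmatrix},\quad A_2=\begin{pmatrix}F_1&\cdots&F_q\\ 0&\cdots&0\\ \vdots&&\vdots\\ 0&\cdots&0\end{pmatrix},\quad B_2=\begin{pmatrix}G_1&\cdots&G_q\\ 0&\cdots&0\\ \vdots&&\vdots\\ 0&\cdots&0\end{pmatrix}.$$

In the same partition,

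$$\mathcal T(X)_{i+1,j+1}=X_{ij}\quad(i,j<q),\qquad \mathcal T(X)_{11}=\sum_{i,j}F_iX_{ij}G_j^T, \tag{5}$$

and the remaining blocks of $\mathcal T(X)$ vanish.

Partition each $X_{ij}$ further into $n_1\times n_1$ *cells*. Denote by $[i,u]$ the cell of $X_{ii}$ in block row $u$ and the first block column. Choose zero-one vectors $e,f$ so that $ef^T$ consists of the $\nu\times\nu$ all-ones matrix in the cell $[1,u_0]$, where $u_0$ is the source of the network for $b$. Let $\pi$ read the $N$ entries of $[1,o]$ that correspond to the original unknowns, and put $p=qL$. Property (a) and the bounds on $n$, $p$ and the time follow.

*Elimination.* By (5), $\mathcal T$ moves the content of $[i,u]$ to $[i+1,u]$ if $i<q$. If edge $i$ goes from $u$ to $v$, it also sends the image of that content under the edge map to $[1,v]$. Cells not of the form $[i,u]$ receive nothing from cells of this form, and among themselves they are only shifted.

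It follows that crossing edge $i$, from $[1,u]$ to $[1,v]$, takes exactly $i$ applications of $\mathcal T$. The two halves of an edge take $q$ applications together, and a passage through either network takes $p$. Moreover, every cycle of dependencies between cells passes through $[1,o]$.

Split the entries of $X$ into the cell $x=[1,o]$ and the remaining entries $y$, and partition $\mathcal T$ accordingly. Then $\mathcal T_{yy}$ is nilpotent, and $ef^T$ is supported in $y$. Summing over paths up to their first arrival at $[1,o]$ gives

$$\begin{aligned} z\mathcal T_{xx}+z^2\mathcal T_{xy}(I-z\mathcal T_{yy})^{-1}\mathcal T_{yx}&=z^pS,\\ z\mathcal T_{xy}(I-z\mathcal T_{yy})^{-1}(ef^T)&=z^pb . \end{aligned}$$

Eliminating $y$ from $X-z\mathcal T(X)=ef^T$ therefore leaves $x-z^pSx=z^pb$. Since $\det(I-z\mathcal T_{yy})=1$, this proves (b). Taking $z=1$ proves (c).

*Norms.* The formula for $\rho(\mathcal T)$ follows from (b). Put $\Theta=m(1+\|S\|+\|b\|)$. By Propositions 1 and 2 and by (4), both subdivided networks have gain $\Theta^{O(1)}$. By (a), $\|\mathcal T\|\le\Theta^{O(1)}$.

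Consider the block of $(I-\mathcal T_{yy})^{-1}$ between two cells. Group the contributing paths by the first step at which they use the second formula in (5). Paths that never use it contribute at most an identity. There are at most $q$ other groups. Each contributes at most one map $Y\mapsto PYQ^T$, whose coefficients may come from different edges, followed by a transfer map of one of the two networks.

Hence $\|(I-\mathcal T_{yy})^{-1}\|\le\Theta^{O(1)}$. The block inversion formula, with Schur complement $I-S$, now gives (d). □

Property (b) says that Smith's iteration for (1) carries out the iteration $x\leftarrow Sx+b$, slowed down by the factor $p=m^{o(1)}$. The order $n$ is optimal up to a factor $m^{o(1)}$ when $m=O(N)$, because $X$ must have at least $N$ entries.

## 4 Positive definite coefficients

The coefficients in Theorem 1 are far from symmetric. The next result shows that symmetry and definiteness do not remove the difficulty. Two positive definite terms force the unknown to be nearly block diagonal, and the third enforces (1) on its diagonal blocks.

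**Theorem 2.** *Let (1) be real, with unique solution $X$, and let $0<\varepsilon<1$. Suppose that $K\ge2$ bounds $n$ and the norms of $A_i,B_i,e,f$ and $(I-\mathcal T)^{-1}$. With $O(1)$ matrix products of order $O(n)$ and $O(n^2)$ further operations, one can construct an equation (3) of order $8n+2$ and a number $K'=(K/\varepsilon)^{O(1)}$ such that:*

*(a) $A$ is diagonal, $M$ is symmetric, their eigenvalues lie in $[1/K',K']$, and $c$ is a zero-one vector;*

*(b) from any matrix within Frobenius distance $1/K'$ of the solution of (3), one obtains in $O(n^2)$ operations a matrix $\widetilde X$ with $\|\widetilde X-X\|_F\le\varepsilon$.*

*Proof.* We first use matrices of order $4n+1$, with block sizes $(n,n,n,n,1)$. Define

$$\Gamma=\big(I,\ -A_1,\ -A_2,\ A_1+A_2-I,\ -e\big),\qquad \Delta=\begin{pmatrix}-I&I&0&0&0\\ -I&0&I&0&0\\ -I&0&0&I&0\end{pmatrix},$$

$$U=\big(I,\ I,\ I,\ I,\ 0\big)^T,\qquad V=\big(I,\ B_1,\ B_2,\ 0,\ f\big)^T .$$

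The fourth block of $\Gamma$ is chosen so that $\Gamma U=0$. For $Z=\operatorname{diag}(Z_1,Z_2,Z_3,Z_4,1)$ we have

$$\Delta ZU=\begin{pmatrix}Z_2-Z_1\\ Z_3-Z_1\\ Z_4-Z_1\end{pmatrix},\qquad \Gamma ZV=Z_1-A_1Z_2B_1^T-A_2Z_3B_2^T-ef^T. \tag{6}$$

Both expressions vanish at $Z_*=\operatorname{diag}(X,X,X,X,1)$. In addition, $\Gamma Z_*U=\Gamma UX=0$.

For a parameter $t\ge K$, put

$$D=\operatorname{diag}(tI,t^2I,t^3I,t^4I,1),$$

$$P=t^4\Gamma^T\Gamma+t^2\Delta^T\Delta+I,\qquad Q=UU^T+t^{-2}VV^T+t^{-4}I .$$

The map

$$\mathcal H(Z)=D^2ZD^{-2}+D^{-2}ZD^2+PZQ$$

is symmetric positive definite. Let $\phi(Z)=\operatorname{tr}\big(Z^T\mathcal H(Z)\big)$ be its quadratic form.

In $\phi$, the first two terms of $\mathcal H$ give weight $2$ to the squared norm of each diagonal block of $Z$. They give weight at least $t^2$ to each off-diagonal block. The third term expands into nine squared norms. Three of them are

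$$t^4\|\Gamma ZU\|_F^2+t^2\|\Gamma ZV\|_F^2+t^2\|\Delta ZU\|_F^2, \tag{7}$$

and the other six have weights at most one. Since (7) vanishes at $Z_*$ and $\|X\|_F\le K^3$, we have $\phi(Z_*)\le K^{O(1)}$, uniformly in $t$.

Let $u$ be the last unit vector. Let $Z$ solve $\mathcal H(Z)=uu^T$, and put $\lambda=u^TZu>0$. By the Cauchy–Schwarz inequality for $\phi$, the matrix $\widehat Z=Z/\lambda$ minimizes $\phi$ among all matrices with last diagonal entry one. Therefore

$$1/\lambda=\phi(\widehat Z)\le\phi(Z_*)\le K^{O(1)}. \tag{8}$$

It follows that the off-diagonal blocks of $\widehat Z$, as well as $\Gamma\widehat ZV$ and $\Delta\widehat ZU$, have norm at most $K^{O(1)}/t$. The same bound then holds for the expressions (6) formed with the block diagonal part of $\widehat Z$. Thus $\widehat Z_{11}$ has residual at most $K^{O(1)}/t$ in (1), and

$$\|\widehat Z_{11}-X\|_F\le K^{O(1)}/t .$$

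Choose $t=(K/\varepsilon)^{O(1)}$ so that this is at most $\varepsilon/2$.

Substitute $Z=DWD$ in $\mathcal H(Z)=uu^T$ and multiply by $D$ on both sides. Since $Du=u$, we obtain

$$D^4W+WD^4+(DPD)\,W\,(DQD)=uu^T .$$

This is the upper right block of (3) for

$$A=\operatorname{diag}(D^4,D^4),\qquad M=\operatorname{diag}(DPD,DQD),\qquad c=\begin{pmatrix}u\\ u\end{pmatrix}.$$

The eigenvalues of $A$ and $M$ lie between $t^{-O(1)}$ and $t^{O(1)}$. In particular, (3) has a unique solution.

Finally, $\widehat Z_{11}=t^2W_{11}/W_{55}$ and $W_{55}=\lambda$. By (8), a sufficiently small error $1/K'=t^{-O(1)}$ in $W$ changes this quotient by at most $\varepsilon/2$. □

## 5 Consequences for algorithms

Throughout this section $\theta\ge2$, and $\omega$ is the exponent of matrix multiplication. The hypothetical algorithms may be randomized, in which case so are the resulting ones.

### 5.1 Direct methods

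**Corollary 1.** *Suppose that every uniquely solvable equation (1) over $\mathbb F$ can be solved in $O(n^\theta)$ operations. Then every nonsingular system $Gx=b$ over $\mathbb F$ with $m$ nonzero coefficients can be solved in $m^{\theta/2+o(1)}$ operations.*

*Proof.* The matrix $S=I-G$ has order at most $m$ and at most $2m$ nonzero entries. Apply Theorem 1(c). □

**Remark 5.1.** There is a reduction in the opposite direction. For $\omega'>\omega$ and fixed coefficients, a recursive bilinear multiplication algorithm evaluates $\mathcal T$ by a linear straight-line program with $O(n^{\omega'})$ steps. Introducing one unknown per step turns (1) into a system with $O(n^{\omega'})$ nonzeros. Hence, if $\sigma$ is the optimal exponent of $m$ for nonsingular systems and $\mu$ is the optimal exponent of $n$ for (1), then

$$2\sigma\le\mu\le\omega\sigma .$$

If $\omega=2$, the two problems have the same exponent in terms of their input size.

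**Remark 5.2.** Over the reals, the conclusion of Corollary 1 also follows, with randomization, from a solver for the uniquely solvable symmetric equations

$$Y-C_1YC_1^T-C_2YC_2^T=cc^T .$$

Take $C_i=\operatorname{diag}(\alpha A_i,B_i/\alpha)$ and $c=(e^T,f^T)^T$. The two off-diagonal blocks give (1) and its transpose. The operators on the diagonal blocks are nonsingular for all but at most $4n^2$ nonzero values of $\alpha$, so a random integer $\alpha$ between $1$ and $100n^2$ succeeds with probability at least $0.96$. These equations need not be stable.

### 5.2 Iterative methods

Let $K\ge\max(n,2)$. We call a real equation (1) *$K$-bounded* if the norms of $A_i,B_i,e,f$ and $(I-\mathcal T)^{-1}$ are at most $K$ and $\rho(\mathcal T)\le1-1/K$. We call (3) *$K$-bounded* if $A$ and $M$ are symmetric with eigenvalues in $[1/K,K]$ and $\|c\|\le K$.

When $A_2=0$, the squared Smith method solves a $K$-bounded equation (1) to accuracy $1/K$ with $O(\log K)$ matrix products. The next corollary shows what comparable behavior for three terms would imply.

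**Corollary 2.** *Suppose that an algorithm, given $K$, solves every $K$-bounded equation (1) to Frobenius error $1/K$ in $n^\theta K^{o(1)}$ operations. Let $G$ be a real nonsingular matrix with $m$ nonzeros, and let $\|G\|\le1$, $\|G^{-1}\|\le\kappa$ and $\|b\|\le1$. Then, given $\kappa$ and $0<\varepsilon<1$, the system $Gx=b$ can be solved to error $\varepsilon$ in*

$$m^{\theta/2}\,(m\kappa/\varepsilon)^{o(1)}$$

*operations. If $\theta>\omega$, the same conclusion follows from such an algorithm for $K$-bounded equations (3).*

*Proof.* Apply Theorem 1 to

$$S=\begin{pmatrix}0&G/2\\ -G^T/2&I\end{pmatrix},\qquad b'=\begin{pmatrix}-b/2\\ 0\end{pmatrix}.$$

The solution of $(I-S)x'=b'$ consists of a zero block followed by $G^{-1}b$.

The singular value decomposition of $G$ splits $S$ into $2\times2$ blocks, one for each singular value $\gamma\in[1/\kappa,1]$. The eigenvalues of such a block are $\big(1\pm\sqrt{1-\gamma^2}\big)/2$, and direct inversion gives $\|(I-S)^{-1}\|\le6\kappa^2$. Thus

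$$\rho(S)\le1-\frac1{4\kappa^2},\qquad \rho(\mathcal T)\le1-\frac1{4p\kappa^2}.$$

By Theorem 1(a) and (d), the resulting equation is $K$-bounded for some $K=(m\kappa/\varepsilon)^{O(1)}$ with $K\ge1/\varepsilon$. This proves the first assertion. For the second, apply Theorem 2 as well. Its matrix products cost $O(n^\theta)$. □

### 5.3 Squared Smith iterates

For the iterates (2), the lower bound can be based on a graph problem. The directed cycle hypothesis [2] states that for every $\delta>0$ there is an $r$ such that no algorithm, randomized or not, detects $r$-cycles in directed graphs with $m$ edges in time $O(m^{2-\delta})$.

**Corollary 3.** *Suppose that a prescribed entry of $X_k$ can be computed in time $O(n^\theta)$ whenever the data in (1) have entries in $\{-1,0,1\}$, the map $\mathcal T$ is nilpotent, and $k=O(\log n)$. Then, for every fixed $r$, directed $r$-cycles can be detected in randomized time $m^{\theta/2+o(1)}$. Under the directed cycle hypothesis, $\theta\ge4$.*

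*Proof.* We use the delay lines that Potechin and Shallit [18] applied to triangles.

Color the vertices randomly by $\mathbb Z/r\mathbb Z$, and keep only the edges that increase the color by one. A given $r$-cycle survives with probability at least $r^{-r}$, and every remaining closed walk of length $r$ is a cycle. After deleting or adding isolated vertices, we may assume that the vertices are $1,\dots,\eta$, where $\eta=O(m)$ and $\eta+r+2$ is a power of two.

Form an acyclic graph with two paths $s_1\to\dots\to s_\eta$ and $t_1\to\dots\to t_\eta$, and with vertices $(v,a)$ for $0\le a\le r$. Include the edges $s_v\to(v,0)$ and $(v,r)\to t_v$. For every remaining edge $u\to v$, include $(u,a)\to(v,a+1)$ for $0\le a<r$.

A walk from $s_1$ to $t_\eta$ that enters at $(u,0)$ and leaves at $(v,r)$ has length $J+u-v$, where $J=\eta+r+1$. Walks of length $J$ therefore correspond exactly to closed walks of length $r$.

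Let $S$ be the adjacency matrix of the new graph, with columns indexed by the tails of the edges. It is nilpotent and has $O(m)$ nonzeros. Let $a_0$ be the unit vector at $s_1$, and apply Theorem 1 with $b=(I-S)a_0$. Then $\mathcal T$ is nilpotent, and all data have entries in $\{-1,0,1\}$.

Choose $k$ with $2^k=p(J+1)$. By Theorem 1(b),

$$\pi(X_k)=\sum_{j=0}^{J-1}S^jb=a_0-S^Ja_0 .$$

The entry at $t_\eta$ is nonzero exactly when an $r$-cycle has survived. A number of repetitions depending only on $r$ completes the proof. □

### 5.4 Systems of Sylvester equations

Several ordinary Sylvester equations with a common unknown are subject to the same obstruction. We use Roth's theorem for systems [13]. Over any field, finitely many equations $P_iZ-ZQ_i=C_i$ have a common solution if and only if the matrices $\begin{pmatrix}P_i&C_i\\ 0&Q_i\end{pmatrix}$ are simultaneously similar to the matrices $\operatorname{diag}(P_i,Q_i)$.

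**Corollary 4.** *Suppose that, over $\mathbb F$, one can decide in $O(n^\theta)$ operations either the consistency of five Sylvester equations in one unknown, or the simultaneous similarity of two quintuples of matrices, all of order at most $n$. Then the consistency of a linear system with $m$ nonzero coefficients and at most $m$ rows and columns can be decided in $m^{\theta/2+o(1)}$ operations.*

*Proof.* Pad the system to a square one. By Theorem 1(c), it suffices to decide whether (1) is solvable. With an additional unknown $W\in\mathbb F^{3n\times n}$, equation (1) is equivalent to

$$(I,0,0)W=X,\qquad (0,I,0)W=XB_1^T,\qquad (0,0,I)W=XB_2^T,\qquad (I,-A_1,-A_2)W=ef^T .$$

Each of these has the form $PW-XQ=C$.

Let $Z$ be a $4n\times2n$ unknown. The equation $\operatorname{diag}(I_{3n},0)Z=Z\operatorname{diag}(I_n,0)$ forces $Z=\operatorname{diag}(W,X)$. For such $Z$, the equation $PW-XQ=C$ reads

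$$\begin{pmatrix}0&0\\ P&0\end{pmatrix}Z-Z\begin{pmatrix}0&0\\ Q&0\end{pmatrix}=\begin{pmatrix}0&0\\ C&0\end{pmatrix}.$$

This gives five Sylvester equations. Roth's theorem converts their consistency into a similarity problem of order $6n$. □

## 6 Conclusions

Linear matrix equations with two terms can be solved in cubic time. With three terms, they contain all sparse linear systems with almost as many coefficients as the matrix equation has unknowns. This holds with a right-hand side of rank one. For approximate solution over the reals, it also holds with a convergent Smith iteration or with positive definite coefficients. A general extension of the Bartels–Stewart or squared Smith method at cubic cost would thus give an $m^{3/2+o(1)}$ sparse solver.

The results have three limitations. First, the lower bounds depend on the difficulty of sparse systems or of cycle detection. Second, the factor $2^{O(\sqrt{\log m})}$ makes them asymptotic, so they do not predict the behavior of solvers at moderate sizes. Third, the coefficient $A_2$ may be dense and the solution need not have low rank. We also make no claim about mean-square stable equations $X-\sum_iA_iXA_i^T=C$, or about their continuous-time counterparts, in which the additional terms have the opposite sign to that in (3). Unless sparse systems can be solved in subquadratic time, a cubic solver for multi-term equations has to rely on additional properties such as these.

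## References

[1] Alon N, Moitra A, Sudakov B. Nearly complete graphs decomposable into large induced matchings and their applications. J. Eur. Math. Soc. 2013; 15: 1575–1596.

[2] Ancona B, Henzinger M, Roditty L, Vassilevska Williams V, Wein N. Algorithms and hardness for diameter in dynamic graphs. Proc. ICALP, 2019.

[3] Bartels RH, Stewart GW. Solution of the matrix equation $AX+XB=C$. Comm. ACM 1972; 15: 820–826.

[4] Behrend FA. On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 1946; 32: 331–332.

[5] Beneš VE. Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press: New York, 1965.

[6] Benner P, den Boef P, Kürschner P, Liu X, Saak J. Reduced rank extrapolation for multi-term Sylvester equations. arXiv:2603.12979, 2026.

[7] Benner P, El Khoury G, Sadkane M. On the squared Smith method for large-scale Stein equations. Max Planck Institute Magdeburg Preprint MPIMD/12-15, 2012.

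[8] Chen H, Li RC. Compensated splitting for generalized Lyapunov equations. arXiv:2606.22245, 2026.

[9] Damm T. Direct methods and ADI-preconditioned Krylov subspace methods for generalized Lyapunov equations. Numer. Linear Algebra Appl. 2008; 15: 853–871.

[10] Dao T, Sohoni N, Gu A, et al. Kaleidoscope: an efficient, learnable representation for all structured linear maps. Proc. ICLR, 2020.

[11] Gardiner JD, Laub AJ, Amato JJ, Moler CB. Solution of the Sylvester matrix equation $AXB^T+CXD^T=E$. ACM Trans. Math. Software 1992; 18: 223–231.

[12] Gelfand IM, Ponomarev VA. Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. Funct. Anal. Appl. 1969; 3: 325–326.

[13] Guralnick RM. Roth's theorems for sets of matrices. Linear Algebra Appl. 1985; 71: 113–117.

[14] Kyng R, Zhang P. Hardness results for structured linear systems. Proc. FOCS, 2017.

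[15] Lancaster P. Explicit solutions of linear matrix equations. SIAM Rev. 1970; 12: 544–566.

[16] Palitta D, Powell CE, Simoncini V. A class of low-rank short recurrences for nonsymmetric linear matrix equations. arXiv:2605.01276, 2026.

[17] Peng R, Vempala S. Solving sparse linear systems faster than matrix multiplication. Proc. SODA, 2021.

[18] Potechin A, Shallit J. Lengths of words accepted by nondeterministic finite automata. Inform. Process. Lett. 2020; 162: 105993.

[19] Ruzsa IZ, Szemerédi E. Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai 1978; 18: 939–945.

[20] Simoncini V. Computational methods for linear matrix equations. SIAM Rev. 2016; 58: 377–441.

[21] Simoncini V, Hao Y. Analysis of the truncated conjugate gradient method for linear matrix equations. SIAM J. Matrix Anal. Appl. 2023; 44: 359–381.

[22] Smith RA. Matrix equation $XA+BX=C$. SIAM J. Appl. Math. 1968; 16: 198–201.

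[23] Strassen V. Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. 1987; 375/376: 406–443.

[24] Valiant LG. Completeness classes in algebra. Proc. STOC, 1979.

[25] Waksman A. A permutation network. J. ACM 1968; 15: 159–163.

[26] Wiedemann DH. Solving sparse linear equations over finite fields. IEEE Trans. Inform. Theory 1986; 32: 54–62.
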